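# Pure Exploration When Good Policies Are Plentiful: Sample Complexity Free of the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Good Policy Identification (GPI) asks for any policy whose value in an episodic MDP reaches a threshold $\mu_0$. Known guarantees depend on the best policy alone and grow polynomially with the number of states. We ask what GPI costs when a fraction $\rho$ of all policies exceed the threshold by $\Delta$. Up to logarithmic factors and powers of the horizon, the minimax number of episodes is
$$\frac{1}{\Delta^2}\Big(\log\frac1\delta+\min\Big\{\frac1\rho,\ C\log\frac1\rho\Big\}\Big),$$
where $\delta$ is the error probability and $C$ is the coverability coefficient of the MDP. The number of states does not appear, even inside a logarithm. The algorithm uses no function class and knows none of $\rho$, $\Delta$ and $C$. For an arbitrary list of $1/\rho$ policies, a comparable guarantee is known to be impossible.

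## 1 Introduction

Li and Cheung [1] introduced GPI and separated its cost into verification and search. Verification takes $O(H^2\log(1/\delta)/\Delta^2)$ episodes, however large the MDP is. Their search cost is polynomial in the number of states $S$, and it is the same whether one policy is good or half of them are.

A threshold problem usually has many correct answers. In a bandit where a fraction $\rho$ of the arms are good, about $1/\rho$ arms need to be tried [2]. An MDP has $A^{SH}$ policies, so even plentiful good policies may form an exponentially small fraction. This suggests our question.

> *How much does an abundance of good policies help in an MDP? Can the search cost scale with $\log(1/\rho)$ and be free of $S$?*

Some further parameter is needed, since a tree-shaped MDP can hide a bandit with $1/\rho$ arms. We show that coverability is the right one.

For example, take a combination lock of length $H$, in which a wrong action sends the agent into a huge set of states that it then visits uniformly at random. Here $\rho=A^{-H}$ and $C\le 2A$. Tabular bounds are at least linear in $S$, while random search and importance sampling cost $A^{\Omega(H)}$. Our bound is polynomial in $A$ and $H$.

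**Main Contributions.** First, we give a $\delta$-PAC algorithm whose search cost is $\tilde O(\min\{H^2/\rho,\ H^9C\log(e/\rho)\}/\Delta^2)$. Second, we prove a lower bound that matches it up to logarithms and powers of $H$. Third, we give a polynomial-time procedure whose sample complexity is a larger polynomial, still free of $S$. The upper bounds allow the fraction $\rho$ to be measured under any known randomized Markov policy.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The letter $c$ denotes absolute constants, and $\tilde O(y)$ means $O(y\log^c(2y))$.

**Problem Formulation.** We use the model of [1]. There are $S$ states, $A\ge2$ actions and $H$ rounds. Rewards lie in $[0,1]$, and the initial distribution and round-dependent transitions are unknown.

A *node* is a pair $z=(h,s)$, and $\mathcal Z$ is the set of nodes. Each episode starts in round $0$ at a root $o\notin\mathcal Z$ with a single action. A deterministic policy is a vector $\xi\in\mathcal A^{\mathcal Z}$. We identify a randomized Markov policy $\pi=(\pi_z)$ with the corresponding product measure on $\mathcal A^{\mathcal Z}$. No node is visited twice in an episode, so running $\pi$ is the same as running a fresh draw from it.

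Let $V^\pi$ be the value of $\pi$, and let $V^*=\max_\pi V^\pi$. Let $d^\pi(z)$ and $d^\pi(z,a)$ be the visiting probabilities, and let $\bar d(z)=\max_\pi d^\pi(z)$. For $J\subset\mathcal Z$ and $\alpha\in\mathcal A^J$, the *patch* $\pi[J,\alpha]$ plays $\alpha$ on $J$ and $\pi$ elsewhere.

**Definition 1 (Coverability [3]).** $C=A\max_h\sum_s\bar d(h,s)$. It satisfies $A\le C\le\min\{SA,A^H\}$.

**Definition 2 (Abundance).** Fix a known randomized Markov policy $u$, and put $\rho(\mu)=u\{\xi:V^\xi\ge\mu\}$. For $\rho\in(0,1]$ and $\Delta\in(0,H]$, an instance is *$(\rho,\Delta)$-abundant* if $\rho(\mu_0+\Delta)\ge\rho$.

When $u$ is uniform, $\rho(\mu)$ is the fraction of all deterministic policies with value at least $\mu$.

**Dynamics.** The agent runs one policy per episode and observes the trajectory. At a stopping time $\tau$, it outputs a deterministic policy or $\mathsf{None}$.

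**Definition 3 ($\delta$-PAC [1]).** An algorithm is $\delta$-PAC if, on every instance with $V^*\ne\mu_0$, it stops with a correct answer with probability at least $1-\delta$. The correct answers are the policies of value at least $\mu_0$ when $V^*>\mu_0$, and $\mathsf{None}$ when $V^*<\mu_0$.

**Objective.** We seek the smallest $\mathbb E[\tau]$ that a $\delta$-PAC algorithm can guarantee on $(\rho,\Delta)$-abundant instances with coverability at most $C$.

## 2 Literature Review

The closest works are [1] and the bandit results of Katz-Samuels and Jamieson [2], who showed that the search cost shrinks with the number of good arms. Treating policies as arms gives the rate $1/\rho$, which we include but do not claim as new. Drawing $O(1/\rho)$ policies and evaluating them by importance sampling [4] gives the rate $A^H\log(1/\rho)$. We replace $A^H$ by $C$, which can be exponentially smaller.

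Minimax tabular algorithms use $\tilde O(H^3SA/\Delta^2)$ episodes [5, 6]. State-free learning [7] replaces $S$ by the number of reachable states. In our setting every state may be reachable.

Xie et al. [3] obtained bounds free of $S$ under coverability, given a Bellman-complete class of value functions. Given only a list of policies, coverability is not enough: a list of size $2^H$ can require $2^{\Omega(H)}$ episodes at constant coverability [8]. See [9, 10] for the general theory of learning a given list. To our knowledge, abundance has not been studied as a way around this barrier.

Our proofs borrow several tools:

- reverse hypercontractivity [11];
- the bit-fixing argument from complexity theory and cryptography [12, 13];
- Marton's sequential coupling [14];
- optimistic elimination [15], run with zero reward as in [16] and analysed with the potential of [3];
- backward policy search [17], keeping a baseline where evidence is weak as in [18].

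The new steps are Lemma 7, which reduces abundance to covering one small patch of a known policy, and Lemma 8, which covers an unknown patch at a cost free of $S$.

## 3 Algorithms and Sample Complexity Upper Bounds

### 3.1 Algorithm CIV-GPI

Our algorithm is Cover–Improve–Verify for GPI (CIV-GPI). Steps 0 to 2 form a routine $\mathrm{Search}(B)$, which proposes a policy using at most $B$ episodes. Step 3 wraps it in the propose-and-verify scheme of [1].

**Step 0: Initialization.** We first reduce to two actions. Encode actions by $D=\lceil\log_2A\rceil$ bits, with unused strings duplicating a fixed action. Split each round into $D$ rounds that choose one bit each, and record the bits chosen so far in the state. Give each new node the conditional law of the next bit under $u$, chosen arbitrarily after a prefix of probability zero.

A draw from the new reference induces an original policy with law $u$ and the same value. The horizon becomes $HD$ and the coverability is at most $2C$. In Steps 0 to 2, the symbols $H$, $C$ and $u$ refer to this binary MDP.

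Let $T$ be the largest power of two with $(2H+1)(1+\log_2T)T\le B$. If there is none, return any policy. Put $\iota=\log(3HT)$. Draw a deterministic policy $x\sim u$, and define two randomized policies:
$$b_z=(1-H^{-2})\,\mathbf 1_{x_z}+H^{-2}u_z,\qquad \eta_z(x_z)=\frac H{H+1},\quad \eta_z(1-x_z)=\frac1{H+1}.$$
Here $\mathbf 1_{x_z}$ is the point mass at $x_z$. For both actions $a$,
$$\sqrt{b_z(a)}\le(1+1/H)\,\eta_z(a).\tag{1}$$

**Step 1: Covering Stage.** A *roll-out* of $(z,a)$ is the sequence of nodes visited after playing $a$ at $z$ and then following $\eta$.

A *$K$-guess* is a triple $f=(J,\alpha,v)$, where $|J|\le2K$, $\alpha\in\{0,1\}^J$, and $v$ maps $J\cup\{o\}$ to the grid $\{0,1/T,\dots,1\}$. On a roll-out, let $g_f$ be the value of $v$ at the first node that lies in $J$, or $0$ if there is no such node.

Let $Pg_f(z)$ be the mean of $g_f$ over a roll-out of $(z,\alpha_z)$, where $\alpha_o$ is the root action. Let $\hat P_tg_f(z)$ be its average over the $n_t(z,\alpha_z)$ roll-outs stored before iteration $t$. Define
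$$\|\phi\|_{t,f}^2=\sum_{z\in J\cup\{o\}}n_t(z,\alpha_z)\,\phi(z)^2,$$
omitting terms with no data.

> **Algorithm 1: $\mathrm{Cover}(K)$.** Start with no data. For $t=1,\dots,T$:
>
> 1. Call a node *repeated* if at least two earlier episodes of this call visited it.
> 2. Among $K$-guesses whose set $J$ contains only repeated nodes and which satisfy $\|v-\hat P_tg_f\|_{t,f}\le10\sqrt{K\iota}$, choose one maximizing $v(o)$. Put $\pi_t=\eta[J,\alpha]$.
> 3. For each $h=0,\dots,H$, run one episode that follows $\pi_t$ through the action in round $h$ and follows $\eta$ afterwards. Store its remainder as a roll-out of the pair visited in round $h$.

The guess with $J=\emptyset$ and $v=0$ is always feasible. Run $\mathrm{Cover}(K)$ for $K=1,2,4,\dots,T$, and let $\mathcal L$ be the list of all the policies $\pi_t$, with repetitions.

**Step 2: Improvement Stage.** Draw a deterministic policy $\pi^0\sim b$ with fresh randomness, and set $\hat\pi=\pi^0$. For $h=H,\dots,1$, do the following.

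1. For each entry of $\mathcal L$, run one episode that follows it through the action in round $h$ and follows $\hat\pi$ afterwards.
2. For each node $z$ of round $h$, let $n'(z,a)$ count these episodes' visits to $(z,a)$. Let $\hat Q(z,a)$ be their average reward from round $h$ onward, and let $m(z)=\min_an'(z,a)$.
3. Switch $\hat\pi_z$ to $1-\pi^0_z$ if $m(z)\ge1$ and $\hat Q(z,1-\pi^0_z)>\hat Q(z,\pi^0_z)+2H\sqrt{2\iota/m(z)}$.

$\mathrm{Search}(B)$ returns the original policy induced by $\hat\pi$.

**Step 3: Verification.** We return to the original MDP. In phase $j=1,2,\dots$, put $B=2^j$ and $B'=\lfloor B/(j+1)\rfloor$. Produce two candidates from fresh data.

- The first is the output of $\mathrm{Search}(B)$.
- For the second, take each power of two $M\le B'$, draw $M$ policies from $u$, run each $\lfloor B'/M\rfloor$ times and keep the empirical best. Run each survivor $B'$ more times, and select the best on these new episodes.

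Run each candidate $B$ times, and output it if its average return is at least $\mu_0+H\sqrt{\log(4B/\delta)/(2B)}$.

To handle negative instances, alternate episodes with an independent run of any $(\delta/2)$-PAC algorithm, such as BEE-GPI [1, Theorem 1]. Return whichever answer comes first.

### 3.2 Performance Guarantee of CIV-GPI

**Theorem 1.** CIV-GPI is $\delta$-PAC.

The next theorem is the core result. A single run of Search competes with every quantile of the value distribution under $u$.

**Theorem 2.** For every instance, every $B\ge1$ and every $\mu$ with $\rho(\mu)>0$, the output of $\mathrm{Search}(B)$ satisfies
$$\mathbb E\big[(\mu-V^{\hat\pi})_+\big]\le c\,\log^8(3AHB)\sqrt{\frac{H^9\,C\log(e/\rho(\mu))}{B}}.$$

**Theorem 3.** On every $(\rho,\Delta)$-abundant instance, CIV-GPI satisfies
$$\mathbb E[\tau]\le O\Big(\frac{H^2\log(1/\delta)}{\Delta^2}\Big)+\tilde O\Big(\frac{H^2}{\Delta^2}\min\Big\{\frac1\rho,\ H^7C\log\frac e\rho\Big\}\Big).$$

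The maximization in Cover is by exhaustive search. Polynomial time is possible with more episodes.

**Proposition 4.** Suppose $\rho$, $\Delta$ and a coverability bound $C$ are given. On every $(\rho,\Delta)$-abundant instance, a deterministic policy of value at least $\mu_0+\Delta/8$ can be found with probability at least $0.9$. This takes $\mathrm{poly}(C,H,\log(e/\rho),1/\Delta)$ episodes, and time polynomial in these quantities and $S$.

The proofs are in Appendix A.

**Sketch Proof of Theorem 2.** Let $G$ be the set of policies with value at least $\mu$. Although $b$ is nearly deterministic, it typically gives $G$ mass at least $\rho(\mu)^{O(H^2)}$.

We can therefore couple $\pi^0$ with a random $\xi\in G$ so that the disagreement probabilities have a small sum of squares. Step 2 loses value relative to $\xi$ only at nodes that $\xi$ visits, where $\xi$ and $\pi^0$ disagree, and where data are scarce.

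After a few coordinates of $\xi$ are fixed, inequality (1) shows that $d^\xi(z)$ is dominated in $L^2$ by the visiting probability of one small patch of $\eta$. This is why we pass from $u$ to $b$. Finally, Cover collects enough data at the nodes that matter for any small patch.

## 4 Sample Complexity Lower Bounds for $\delta$-PAC Algorithms

The hard instances start at a random one of several trees. Each tree hides one slightly better arm, and a good policy must find most of these arms.

**Theorem 5.** Let $u$ be uniform. Let $C\ge2A$, $H\ge2+2\log_AC$, $\rho\le1/4$, $\Delta\le H/32$ and $\delta\le1/10$. For every $\delta$-PAC algorithm, there is a finite $(\rho,\Delta)$-abundant instance with coverability at most $C$ on which
$$\mathbb E[\tau]\ge c\,\frac{H^2}{\Delta^2}\Big(\log\frac1\delta+\min\Big\{\frac1\rho,\ \frac{C\log(1/\rho)}{\log C}\Big\}\Big).$$

The proof is in Appendix B. Theorems 3 and 5 agree up to a constant in the $\delta$-dependent term. In the search term they differ by at most $H^7$ and logarithmic factors.

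Abundance also affects the Uniform Instance of [1], with parameters $r$ and $\epsilon$. Take $\mu_0=Hr/2+H\epsilon/(8A)$. For large $S$, at least half of all policies choose the better action at a $1/(2A)$ fraction or more of the decision nodes, and so have margin at least $H\epsilon/(8A)$. By Theorem 3, the cost stays bounded as $S$ grows. The linear-in-$S$ lower bound of [1, Theorem 4] should thus be read with the condition $\mu_0\ge Hr/2+H\epsilon/4$ that its proof uses.

## 5 Conclusion

When good policies are plentiful, both search and verification can be made independent of the number of states. The search cost grows like $1/\rho$ until it reaches the coverability coefficient, and only logarithmically after that. We have not determined the optimal power of $H$, or whether the optimal rate is attainable in polynomial time.

## Appendix A: Performance Guarantee of CIV-GPI

### A.1 Proof of Main Theorems

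**Proof of Theorem 1.** By Hoeffding's inequality, a candidate with value below $\mu_0$ passes the test of phase $j$ with probability at most $\delta/2^{j+2}$. Summing over both candidates and all phases gives $\delta/2$. The auxiliary algorithm stops with a correct answer with probability at least $1-\delta/2$. A union bound completes the proof. ∎

**Proof of Theorem 2.** We work in the binary MDP and condition on $x$ until the last step. Put
$$G=\{\xi:V^\xi\ge\mu\},\qquad k=1+(H+1)\log(1/b(G)).$$

Lemma 7 provides a patch $\pi^\dagger=\eta[I,\alpha]$ with $|I|\le k$, and numbers $\ell_z\in[0,1]$ with $\sum_z\ell_z^2\le k$. It also couples $\pi^0$ with a random $\xi\in G$ so that
$$\mathbb E\big[d^\xi(z)\mathbf 1\{\xi_z\ne\pi^0_z\}\big]\le5\,d^{\pi^\dagger}(z)\,\ell_z.\tag{2}$$
We generate $\xi$ from $\pi^0$ using independent randomness.

*Loss in Step 2.* Let $Q$ be the action-value function of the final policy $\hat\pi$. Its round-$h$ values are fixed before the pass for round $h$. Condition on the past and on that pass's trajectories through round $h$. Hoeffding's inequality gives
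$$|\hat Q(z,a)-Q(z,a)|\le H\sqrt{2\iota/n'(z,a)}$$
at each visited pair, except with probability $2e^{-4\iota}$. Over all passes there are at most $H|\mathcal L|\le HT^2$ such pairs. So all these bounds hold with probability at least $1-1/T$.

Put $\omega(z)=\min\{1,\sqrt{2\iota/m(z)}\}$. On the event above, every switch selects the better action. Where there is no switch, the other action is better by at most $4H\omega(z)$. The performance difference identity then gives
$$V^\xi-V^{\hat\pi}=\sum_zd^\xi(z)\big[Q(z,\xi_z)-Q(z,\hat\pi_z)\big]\le4H\sum_zd^\xi(z)\mathbf 1\{\xi_z\ne\pi^0_z\}\,\omega(z).$$

The counts $n'$ depend only on portions of episodes that follow $\mathcal L$. Hence $\omega(z)$ is independent of $(\xi,\pi^0)$. Since $\mu\le V^\xi\le H$, inequality (2) yields
$$\mathbb E(\mu-V^{\hat\pi})_+\le\frac HT+20H\sum_zd^{\pi^\dagger}(z)\,\ell_z\,\mathbb E\,\omega(z).\tag{3}$$

*Comparing the counts.* Let $n(z,a)$ be the number of roll-outs of $(z,a)$ stored over all calls of Cover. Put
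$$w(z)=\big(1+\min_an(z,a)\big)^{-1/2},\qquad \bar n(z,a)=\sum_{\pi\in\mathcal L}d^\pi(z,a).$$
Both $n$ and $n'$ are sums of indicators whose conditional means add up to $\bar n$. Therefore
$$\mathbb E\,e^{\,n-(e-1)\bar n}\le1,\qquad \mathbb E\,e^{(1-1/e)\bar n-n'}\le1.$$

Fix $z$. With probability at least $1-4e^{-\iota}\ge1-2/T$, both actions satisfy $n\le2\bar n+\iota$ and $\bar n\le2n'+2\iota$. In that case
$$w(z)^{-2}\le4m(z)+6\iota\le7\max\{m(z),2\iota\},$$
so $\omega(z)\le4\sqrt\iota\,w(z)$. Thus
$$\mathbb E\,\omega(z)\le4\sqrt\iota\;\mathbb E\,w(z)+2/T.\tag{4}$$

*Summing over scales.* Fix a round $h$, and let $\mathcal Z_h$ be its set of nodes. We claim that
$$\sum_{z\in\mathcal Z_h}d^{\pi^\dagger}(z)\,\ell_z\,\mathbb E\,w(z)\le18\,\iota^2\sqrt{kHC/T}.\tag{5}$$
This is trivial if $k>T$. Otherwise let $\lambda_0=\sqrt{k/T}$ and $Z_\lambda=\{z\in\mathcal Z_h:\ell_z>\lambda\}$, so that $|Z_\lambda|\le k/\lambda^2$.

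For $\lambda\in[\lambda_0,1]$, some call of Cover has $K\in[k/\lambda^2,2k/\lambda^2]$. This $K$ is at least $|I|$ and $|Z_\lambda|$. Pooling the calls only increases the counts, so Lemma 8 gives
$$\sum_{z\in Z_\lambda}d^{\pi^\dagger}(z)\,\mathbb E\,w(z)\le\frac{34\,\iota}\lambda\sqrt{kHC/T}.$$
For $\lambda<\lambda_0$, the same sum is at most $1$. Integrating over $\lambda\in[0,1]$ and using $\log(1/\lambda_0)\le\iota/2$ proves (5).

*Averaging over $x$.* Inequalities (3), (4) and (5) bound the conditional loss by $c\,\iota^{5/2}H^2\sqrt{kHC/T}$. Lemma 9 with $\gamma=H^{-2}$ gives $\mathbb E\,k\le2H^3\log(e/\rho(\mu))$. By Jensen's inequality,
$$\mathbb E(\mu-V^{\hat\pi})_+\le c\,\iota^{5/2}H^4\sqrt{C\log(e/\rho(\mu))/T}.$$

Substitute $T\ge B/(cH\log(2B))$, and undo the binary reduction by replacing $(H,C)$ with $(H\lceil\log_2A\rceil,2C)$. If no admissible $T$ exists, the claimed bound exceeds $H$ and holds trivially. ∎

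**Proof of Theorem 3.** Apply Theorem 2 with $\mu=\mu_0+\Delta$, followed by Markov's inequality. Once $B$ exceeds a threshold of order $\tilde O(H^9C\log(e/\rho)/\Delta^2)$, the first candidate has margin at least $\Delta/2$ with probability at least $0.9$.

For the second candidate, consider the power of two $M\in[4/\rho,8/\rho)$. One of its draws has margin at least $\Delta$ with probability at least $1-e^{-4}$. Suppose $B$ exceeds a threshold of order $\tilde O(H^2/(\rho\Delta^2))$. Then, with probability at least $0.95$, all estimates in this group and in the final selection are accurate to $\Delta/8$. So this candidate also has margin at least $\Delta/2$ with probability at least $0.9$.

Such a candidate passes verification with probability at least $0.9$ when $B\ge cH^2\log(4B/\delta)/\Delta^2$.

Hence there is a $B^*$, of the order stated in the theorem, such that every phase with $B\ge B^*$ terminates with conditional probability at least $3/4$. A phase uses at most $5B$ episodes. The expected total is $O(B^*\sum_{i\ge0}2^i4^{-i})=O(B^*)$, and alternating with the auxiliary algorithm at most doubles it. ∎

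### A.2 Auxiliary Lemmas

The first lemma is the bit-fixing argument of [12, 13].

**Lemma 6.** Let $b$ be a product measure, let $b(G)=e^{-\Lambda}>0$, and let $\lambda>0$. There is a partial assignment $(I,\alpha)$ such that $|I|\le\Lambda/\lambda$ and $b(G\mid\xi_I=\alpha)\ge e^{-\Lambda}$. Moreover, the law $\nu=b(\cdot\mid G,\ \xi_I=\alpha)$ satisfies
$$\nu(\xi_{I'}=\alpha')\le e^{\lambda|I'|}\,b(\xi_{I'}=\alpha')$$
for every assignment $(I',\alpha')$ with $I'\cap I=\emptyset$.

*Proof.* Among assignments of positive probability, maximize $e^{-\lambda|I|}\,b(G\mid\xi_I=\alpha)$. Comparison with the empty assignment gives the first two claims.

The last claim is trivial if $b(\xi_{I'}=\alpha')=0$. Otherwise, Bayes' rule and maximality give
$$\frac{\nu(\xi_{I'}=\alpha')}{b(\xi_{I'}=\alpha')}=\frac{b(G\mid\xi_I=\alpha,\ \xi_{I'}=\alpha')}{b(G\mid\xi_I=\alpha)}\le e^{\lambda|I'|}.\qquad∎$$

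**Lemma 7.** Let $b$ and $\eta$ satisfy (1), and let $b(G)=e^{-\Lambda}>0$. Then there exist

- a patch $\pi^\dagger=\eta[I,\alpha]$ with $|I|\le H\Lambda$,
- numbers $\ell_z\in[0,1]$ with $\sum_z\ell_z^2\le(H+1)\Lambda$, and
- a coupling of $\pi^0\sim b$ with a random $\xi\in G$,

such that (2) holds at every node.

*Proof.* Take $I$, $\alpha$ and $\nu$ from Lemma 6 with $\lambda=1/H$, and let $\xi\sim\nu$. Write
$$d^\xi(z)=\sum_\sigma p(\sigma)\,\mathbf 1\{\xi\text{ agrees with }\sigma\}.$$
Here $\sigma$ ranges over state–action paths from the root to $z$, and $p(\sigma)$ is the product of their transition probabilities.

A path that contradicts $\alpha$ has agreement probability zero. Any other path prescribes at most $H$ actions outside $I$. By Lemma 6 and (1),
$$\sqrt{\nu(\xi\text{ agrees with }\sigma)}\le e^{1/2}\prod_{(y,a)\in\sigma,\ y\notin I}\sqrt{b_y(a)}\ \le\ e^{3/2}\prod_{(y,a)\in\sigma,\ y\notin I}\eta_y(a).$$
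Minkowski's inequality now gives
$$\big(\mathbb E\,d^\xi(z)^2\big)^{1/2}\le5\,d^{\pi^\dagger}(z).\tag{6}$$

Order the nodes by round. Generate the pairs $(\xi_z,\pi^0_z)$ in this order, using a maximal coupling of $\nu(\xi_z\in\cdot\mid\xi_{<z})$ and $b_z$. Then $\xi\sim\nu$ and $\pi^0\sim b$.

Let $t_z$ be the total variation distance between these two laws, and put $\ell_z=(\mathbb E\,t_z^2)^{1/2}$. Pinsker's inequality and the chain rule give
$$\sum_{z\notin I}\ell_z^2\le\tfrac12\,\mathrm{KL}\big(\nu\,\|\,b(\cdot\mid\xi_I=\alpha)\big)\le\Lambda/2.$$
The nodes in $I$ contribute at most $H\Lambda$.

Finally, $d^\xi(z)$ depends only on earlier rounds. The left side of (2) therefore equals $\mathbb E[d^\xi(z)\,t_z]$. Cauchy–Schwarz and (6) complete the proof. ∎

### A.3 Performance Guarantee of Algorithm 1

**Lemma 8.** Fix $\eta$ and $K\le T$. Fix a patch $\pi^\dagger=\eta[I,\alpha]$ with $|I|\le K$, and a set $Z$ of at most $K$ nodes in one round $h$. In $\mathrm{Cover}(K)$, put $w_t(z)=(1+\min_an_t(z,a))^{-1/2}$. Then
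$$\mathbb E\sum_{z\in Z}d^{\pi^\dagger}(z)\,w_{T+1}(z)\le24\,\iota\sqrt{KHC/T}.$$

*Proof.* The left side is at most $1$, so we may assume $C\le T$.

For a guess $f=(J,\alpha',v)$, the policy $\pi_f=\eta[J,\alpha']$ follows $\eta$ between successive visits to $J$. Telescoping over these visits gives
$$v(o)=\sum_{z\in J\cup\{o\}}d^{\pi_f}(z)\,\big(v(z)-Pg_f(z)\big).\tag{7}$$

*Rare nodes are not repeated.* The call uses $N=(H+1)T$ episodes. Put $\theta=1/(HN^2T)$ and
$$\mathcal H=\{z:\bar d(z)\ge\theta\}\cup I\cup Z.$$
Then $|\mathcal H|\le HC/\theta+2K\le6H^4T^4$.

Before any episode, at most $HN$ nodes have been seen. Each of those outside $\mathcal H$ is visited in that episode with probability less than $\theta$. So, except with probability $HN^2\theta=1/T$, all repeated nodes lie in $\mathcal H$.

*Uniform concentration.* We may generate in advance an independent sequence of roll-outs for each pair, and let the algorithm read these sequences in order.

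Fix a guess with $J\subset\mathcal H$, and fix counts $n_z\le T$ for $z\in J\cup\{o\}$. Averaging the first $n_z$ roll-outs gives variables $Y_z=\sqrt{n_z}\,(\hat Pg_f(z)-Pg_f(z))$. They are independent and sub-Gaussian with variance proxy $1/4$, so $\mathbb E\,e^{Y_z^2}\le\sqrt2$.

A guess and its counts are specified by $2K+1$ slots. Each slot holds a node or a blank, an action, a grid value and a count, which gives at most $56H^4T^6$ choices. Since $56\sqrt2\,H^4T^6\le e^{6\iota}$, Markov's inequality and a union bound show that
$$\|\hat P_tg_f-Pg_f\|_{t,f}\le5\sqrt{K\iota}\tag{8}$$
for all $t$ and all guesses with $J\subset\mathcal H$, except with probability $e^{18K\iota-25K\iota}\le1/T$.

Let $\mathcal E$ be the intersection of these two good events. Write $v_t(o)$ for the maximum attained in iteration $t$.

*Optimism.* Fix $t$. We build a guess $f$ whose set $J$ consists of $Z$ and the nodes of $I$ before round $h$.

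- On $Z$, choose the less sampled action, and let $v(z)$ be $w_t(z)$ rounded up to the grid.
- On the rest of $J$, choose the actions $\alpha$. Working backward to the root, let $v(z)$ be $Pg_f(z)$ rounded up to the grid.

No node of $J$ comes after round $h$, so $Pg_f=0$ on $Z$. Hence $v-Pg_f$ equals $w_t\mathbf 1_Z$ plus a function with values in $[0,1/T]$. It follows that
$$\|v-Pg_f\|_{t,f}\le\sqrt K+\sqrt{3K}.$$
The policies $\pi_f$ and $\pi^\dagger$ agree before round $h$, so (7) gives $v(o)\ge\sum_{z\in Z}d^{\pi^\dagger}(z)w_t(z)$.

Delete from $J$ the nodes that are not repeated, obtaining a guess $f'$. Each deleted node lies on at most one stored roll-out. Thus $g_f$ and $g_{f'}$ differ on at most $2K$ stored roll-outs.

Suppose that $q_z$ of these belong to a retained pair with count $n_z$. That pair contributes at most $q_z^2/n_z\le q_z$ to $\|\hat P_tg_f-\hat P_tg_{f'}\|_{t,f'}^2$. On $\mathcal E$, the triangle inequality and (8) therefore give
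$$\|v-\hat P_tg_{f'}\|_{t,f'}\le\sqrt K+\sqrt{3K}+5\sqrt{K\iota}+\sqrt{2K}\le10\sqrt{K\iota}.$$

So $f'$ is feasible. Since $w_t$ is nonincreasing in $t$, on $\mathcal E$ we have
$$\sum_{z\in Z}d^{\pi^\dagger}(z)\,w_{T+1}(z)\le v_t(o)\quad\text{for every }t.\tag{9}$$

*The optimistic values are small on average.* Let $f=(J,\alpha',v)$ be the guess chosen in iteration $t$, and put $\phi=v-Pg_f$. On $\mathcal E$, feasibility and (8) give $\|\phi\|_{t,f}\le15\sqrt{K\iota}$. Since $|\phi|\le1$,
$$\sum_{z\in J\cup\{o\}}\big(1+n_t(z,\alpha'_z)\big)\phi(z)^2\le228K\iota.$$
By (7) and Cauchy–Schwarz,
$$v_t(o)\le\sqrt{228K\iota\,X_t},\qquad X_t=\sum_{z,a}\frac{d^{\pi_t}(z,a)^2}{1+n_t(z,a)},$$
where the sum includes the root.

Given the past, $n_t(z,a)$ increases by one with probability $d^{\pi_t}(z,a)\le\bar d(z)$. Therefore
$$\mathbb E\sum_{t}X_t\le\sum_{z,a}\bar d(z)\ \mathbb E\sum_t\frac{n_{t+1}(z,a)-n_t(z,a)}{1+n_t(z,a)}\le(1+HC)(1+\log T)\le2HC\iota.$$

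Average (9) over $t$ and apply Jensen's inequality. The quantity in the lemma is at most $\iota\sqrt{456KHC/T}+2/T$, which proves the claim. ∎

### A.4 Proof of Proposition 4

Put $\mu=\mu_0+\Delta$, $\epsilon=\Delta/(8H)$, $k=H\log(e/\rho)/\epsilon$ and $\theta=\epsilon/k$.

Apply Lemma 6 with $b=u$, $G=\{\xi:V^\xi\ge\mu\}$ and $\lambda=\epsilon/H$. Then $|I|\le k$. Every trajectory is at most $e^\epsilon$ times as likely under $\xi\sim\nu$ as under $u[I,\alpha]$. Rewards are nonnegative, so $u[I,\alpha]$ has value at least $\mu-\epsilon H$.

We grow a set $W$ of nodes from the empty set, storing with each node a policy that reaches it with probability at least $\theta/3$. This forces $|W|\le3HC/\theta$. Call the patches $u[W,\cdot]$ the *$W$-policies*.

In each stage, use the stored policies to collect $n$ fresh roll-outs of $u$ from the root and from each pair in $W\times\mathcal A$. Cut each roll-out at its first node in $W$. These segments define an empirical MDP on $W\cup\{o\}$.

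For each pair and round, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the segment's node in that round, using a blank if the segment has ended. Apply Hoeffding's inequality to the segment's reward divided by $H$. All point probabilities and normalized mean rewards are then accurate to
$$\zeta=\frac{\theta}{3(H+1)(|W|+1)}.$$
With high probability this holds in all stages, for an $n$ that is polynomial and independent of $S$.

An episode has at most $H+1$ segments, and each contributes error at most $(|W|+1)\zeta$ in the simulation identity. So for every $W$-policy, the normalized value and all visiting probabilities are estimated within $\theta/3\le\epsilon$.

For each observed $z\notin W$, maximize its empirical visiting probability by dynamic programming. If some maximum is at least $2\theta/3$, add that node and its policy to $W$ and begin a new stage. Otherwise stop.

At termination, no $W$-policy visits any given outside node with probability above $\theta$. The policy that plays $\alpha$ on $I\cap W$ and $u$ elsewhere is a mixture of $W$-policies. It agrees with $u[I,\alpha]$ until it hits $I\setminus W$, which has probability at most $k\theta=\epsilon$. So some $W$-policy has value at least $\mu-2\epsilon H$, and the empirically best one has value at least $\mu-4\epsilon H=\mu_0+\Delta/2$.

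A deterministic draw from that policy has value at least $\mu_0+\Delta/4$ with probability at least $\Delta/(4H)$. Evaluate $O(H/\Delta)$ draws to accuracy $\Delta/16$ and return the best.

Each roll-out takes at most $3/\theta$ episodes in expectation. We abort if the bound on $|W|$ or a suitable polynomial episode budget is exceeded. The constants can be chosen so that the total failure probability is at most $0.1$. ∎

## Appendix B: Proof of Lower Bound

**The instances.** Put
$$y=\min\{C,1/(2\rho)\},\qquad D=\lfloor\log_Ay\rfloor,\qquad g=\lfloor y/A^D\rfloor,\qquad M=gA^D.$$
Then $M\ge2$ and $y/2\le M\le y$. Also put
$$k=\Big\lfloor\frac{\log(1/\rho)}{\log(2M)}\Big\rfloor\ge1,\qquad H'=H-D-1\ge H/2,\qquad \epsilon=4\Delta/H'\le1/4.$$

The initial state is uniform over the roots of $k$ disjoint deterministic trees. At each root, the actions form $g$ groups of identical actions, each of size at least $A/(2g)$. The next $D$ decisions branch $A$ ways. Each tree thus has $M$ decision sequences, which we call arms.

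An arm leads to an absorbing state with reward $1$ per round with probability $1/2$, and otherwise to an absorbing state with reward $0$. In each tree, one special arm has probability $1/2+\epsilon$ instead. All other rewards are zero, and $\mu_0=H'(1/2+3\epsilon/4)$.

The coverability is at most $\max\{M,2A\}\le C$. A policy that selects every special arm has value $\mu_0+\Delta$, and such policies form a fraction at least $(2M)^{-k}\ge\rho$. A correct output must select the special arm in at least $3k/4$ trees.

**The search term.** Choose the special arms independently and uniformly. Put $T=kM/(150\epsilon^2)$. Stop the algorithm after $\lfloor T\rfloor$ episodes, and assign it a fixed policy if it has not output one.

Fix a tree and the special arms of the other trees. Let $\mathbb P_a$ be the law when arm $a$ of this tree is special, and let $\mathbb P_0$ be the law when none is. If $N_a$ counts the plays of arm $a$, then
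$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3\epsilon^2\,\mathbb E_0N_a,\qquad\sum_a\mathbb E_0N_a\le T/k.$$
By the inequalities of Pinsker and Jensen, the output selects this tree's special arm with probability at most
$$\frac1M+\sqrt{\frac{3\epsilon^2T}{2kM}}\le0.6.$$

Suppose $\mathbb E[\tau]\le T/20$ on every instance. Then the truncated output is correct with probability at least $0.85$. The expected fraction of special arms it selects is at least $0.85\cdot0.75>0.6$, a contradiction.

So some instance has $\mathbb E[\tau]>T/20$. The search term follows because
$$kM\ge\frac{y\log(1/\rho)}{4\log(2y)}\ge\min\Big\{\frac1{8\rho},\ \frac{C\log(1/\rho)}{4\log(2C)}\Big\}.$$

**The confidence term.** Compare that instance with the negative instance that has no special arms. Each episode contributes divergence at most $\mathrm{kl}(1/2+\epsilon,1/2)\le4\epsilon^2$.

By [19, Lemma 1], the expected divergence accumulated up to $\tau$ is at least the binary divergence between the two probabilities of any event determined at time $\tau$. Applying this to the event that a policy is output gives
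$$4\epsilon^2\,\mathbb E[\tau]\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}\ge\frac12\log\frac1\delta.$$
Averaging the two lower bounds proves Theorem 5. ∎

## Appendix C: Technical Inequality

The following is a case of reverse hypercontractivity [11]. We include a short proof.

**Lemma 9.** Let $u$ be a product measure on a finite product space, and let $\gamma\in(0,1]$. Draw $x\sim u$, and let $b$ be the product of the measures $(1-\gamma)\mathbf 1_{x_z}+\gamma u_z$. For every set $G$ with $u(G)>0$,
$$\mathbb E\log\frac1{b(G)}\le\frac1\gamma\log\frac1{u(G)}.$$

*Proof.* Write $u(g)$ for the mean of $g$ under $u$. It suffices to prove, for every positive function $g$, that
$$\mathbb E\log b(g)\ge\gamma^{-1}\log u(g^\gamma).\tag{10}$$
The lemma follows by letting $g$ decrease to the indicator of $G$.

*One coordinate.* For $y>0$, put $Y=(1-\gamma)y+\gamma$ and
$$\varphi(y)=\log Y-\frac{y^\gamma-1}\gamma+\gamma(y-1),\qquad\text{so that}\qquad\varphi'(y)=\frac{1-\gamma}Y+\gamma-y^{\gamma-1}.$$
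For $y\le1$ we have $y^{1-\gamma}\le Y\le1$, so $\varphi'(y)\le\gamma(1-1/Y)\le0$. For $y\ge1$, the weighted AM–GM inequality gives $(1-\gamma)/Y+\gamma\ge Y^{\gamma-1}\ge y^{\gamma-1}$, so $\varphi'(y)\ge0$. Hence $\varphi\ge\varphi(1)=0$.

By scaling, assume $u(g)=1$. Averaging $\varphi(g(x))\ge0$ gives
$$\mathbb E\log b(g)\ge\frac{u(g^\gamma)-1}\gamma\ge\frac1\gamma\log u(g^\gamma).$$

*Induction.* Separate the first coordinate, writing $x=(x_1,x')$, $b=b_1\otimes b'$ and $u=u_1\otimes u'$. The log-sum-exp function is convex and increasing. Jensen's inequality and the induction hypothesis therefore give
$$\mathbb E_{x'}\log b(g)\ge\log\sum_ab_1(a)\exp\big(\mathbb E_{x'}\log b'(g(a,\cdot))\big)\ge\log b_1(\tilde g),$$
where $\tilde g(a)=u'(g(a,\cdot)^\gamma)^{1/\gamma}$. Applying the one-coordinate case to $\tilde g$ proves (10). ∎
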